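# A Short Proof That the Typical Sets of an Ensemble of Learned Distributions Intersect

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector can be built from several learned densities by accepting only the data that all of them find typical. For this to be useful, their typical sets must share some region with the typical set of the true distribution. Laine and Tomlin (2020) gave a bound on the KL divergences under which the shared region has positive volume, and argued it through three lemmas and estimates of volume ratios. We prove their theorem, with the same constants, by rearranging its hypothesis, making one change of measure, and taking a union bound. The proof uses no lemmas or volume estimates, and it also bounds the probability of the intersection from below. We give short proofs of their two companion results as well, one of which needs a sign correction.

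## 1 Introduction

A deployed model needs some warning when its inputs stop resembling its training data. One source of warning is a density fitted to that data. Nalisnick et al. (2019) proposed rejecting a batch whose average negative log-likelihood is far from the entropy of the fitted density. An imperfect fit, however, can make anomalous batches look typical.

Laine and Tomlin (2020), henceforth LT, respond by fitting an ensemble and rejecting any batch that some member rejects. Each added member shrinks the acceptance region, so one must check that something typical of the true distribution survives. Their main guarantee for ensembles, Theorem 2 of that paper, gives conditions under which it does.

Although the conclusion of that theorem concerns volume, it is easier to prove by computing a probability. Our contributions are as follows, with theorems numbered as in LT.

- We prove the intersection theorem (Theorem 2) in three steps, with a stronger conclusion and without using its first hypothesis.
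- We show that the same argument applies at a fixed tolerance as the batch size tends to infinity, a regime that LT's hypotheses exclude.
- We derive the error bound (Theorem 1) and the small-overlap bound (Theorem 3) from one disjointness observation. The latter is false as printed in LT, and we prove a corrected version.

## 2 Preliminaries

All densities are with respect to Lebesgue measure on $\mathcal X$, and each density $f$ is assumed to have finite differential entropy $h_f$. We write $f^n$ for both the product density on $\mathcal X^n$ and its probability measure, and $D(f\Vert g)$ for KL divergence. Given $\epsilon>0$ and $n\ge1$, the typical set and the relative entropy typical set are

$$
T_f=\Big\{\,\big|-\tfrac1n\log f^n-h_f\big|<\epsilon\Big\},
\qquad
R_{f,g}=\Big\{\,\big|\tfrac1n\log \tfrac{f^n}{g^n}-D(f\Vert g)\big|\le\epsilon\Big\},
$$

where the second requires $D(f\Vert g)<\infty$.

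We call $n$ *large for* $T_f$ if $f^n(T_f^{\mathsf c})<\epsilon$, and *large for* $R_{f,g}$ if $f^n(R_{f,g}^{\mathsf c})<\epsilon$. By the weak law of large numbers, both hold for all sufficiently large $n$.

### 2.1 Hypothesis Testing

The typicality test accepts the null hypothesis $p$ when the batch lies in $T_p$. Against alternatives at divergence at least $d$, its error rates are

$$
\alpha_n=p^n(T_p^{\mathsf c}),\qquad
\beta_n=\sup_{\tilde p:\,D(p\Vert\tilde p)\ge d}\tilde p^{\,n}(T_p).
$$

Write $\Delta(f,g)=D(f\Vert g)+h_f-h_g=\mathbb E_f[-\log g]-h_g$.

**Theorem 1.** *If $n$ is large for $T_p$, then $\alpha_n<\epsilon$ and*

$$
\beta_n<\sup_{\tilde p:\,D(p\Vert\tilde p)\ge d}e^{-n(\Delta(\tilde p,p)-3\epsilon)}+3\epsilon. \tag{1}
$$

*Moreover, if $D(\tilde p\Vert p)<\infty$ and $n$ is large for $T_{\tilde p}$ and $R_{\tilde p,p}$, then*

$$
\tilde p^{\,n}(T_p)<e^{-n(\Delta(\tilde p,p)-3\epsilon)}+3\epsilon. \tag{2}
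$$

The proof is in Section A.1. It shows that the right side of (1) always exceeds one, so the informative statement is (2), which is LT's Lemma 1.

### 2.2 Sufficiently Large Batches

Let $p$ be the true density and $q_1,\dots,q_K$ the ensemble. LT state their intersection theorem for $n$ sufficiently large, while one of its hypotheses bounds $n$ from above. The threshold therefore matters, since a high enough threshold would make the theorem vacuous.

We use the threshold required by their own argument, namely that for every $k$,

$$
p^n(T_p^{\mathsf c})<\epsilon,\qquad
q_k^n(T_{q_k}^{\mathsf c})<\epsilon,\qquad
p^n(R_{p,q_k}^{\mathsf c})<\epsilon. \tag{3}
$$

The middle inequality is used in their Lemma 3. The other two are the inputs to the proof of Lemma 11.8.1 of Cover and Thomas (2006), which they invoke as their Lemma 2. Since (3) holds for all sufficiently large $n$, a theorem proved under (3) also implies the statement with an unspecified threshold.

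## 3 Case Study on Synthetic Data

Two small ensembles, each with $K=2$, show what makes typical sets intersect.

**An ensemble that intersects.** Let $p,q_1,q_2$ be uniform on $[0,1]$, $[0,20]$ and $[-10,10]$, respectively. Then $D(p\Vert q_k)=\log20\approx3.00$, and all the probabilities in (3) vanish for every $n$ and $\epsilon$. We have $T_p=[0,1]^n$ and $T_{q_1}\cap T_{q_2}=[0,10]^n$.

**An ensemble that does not.** Take $n=1$, $\epsilon=0.01$, and $p$ uniform on $[0,2)$. Let $q_1$ equal $0.999$ on $[0,1)$ and $0.001$ on $[1,2)$, and let $q_2$ exchange these values. Both models have entropy approximately $0.0079$, so $T_{q_1}=[0,1)$ and $T_{q_2}=[1,2)$. These sets are disjoint, although the first two inequalities in (3) hold and

$$
D(p\Vert q_k)=-\tfrac12\log(0.003996)\approx2.76.
$$

The second ensemble has the smaller divergences. It fails because its log-likelihood ratios are not concentrated, which violates the third inequality in (3). This suggests building the proof directly on the likelihood ratio.

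## 4 Typical Sets of Ensembles of Learned Densities

The ensemble test accepts on the *multi-typical set* $\bigcap_kT_{q_k}$. The idea of our proof is to draw a batch from $p$ and ask how often it is rejected. Model $k$ rejects its own batches with probability less than $\epsilon$. On $R_{p,q_k}$, replacing $q_k$ by $p$ multiplies probabilities by at most $e^{n(d_k+\epsilon)}$, where $d_k=D(p\Vert q_k)$. LT's hypothesis keeps this factor small enough for a union bound.

**Theorem 2.** *Let $d_k=D(p\Vert q_k)<\infty$ for $k=1,\dots,K$, and let $n$ be sufficiently large in the sense of (3). If, for every $k$,*

$$
d_k<\frac1n\log\Big(\frac{1-2\epsilon}{\epsilon}e^{-4n\epsilon}-\frac{K-1}{\epsilon K}\Big)+3\epsilon, \tag{4}
$$

*then*

$$
p^n\Big(T_p\cap\bigcap_kT_{q_k}\Big)>(K-1)\epsilon,
\qquad\text{and hence}\qquad
\operatorname{Vol}\Big(T_p\cap\bigcap_kT_{q_k}\Big)>0.
$$

LT also assume $n<\frac1{4\epsilon}\log\frac{1-2\epsilon}{(K-1)/K+\epsilon}$, which we do not use. Condition (4) still limits $n$ when $\epsilon$ is fixed, because $\epsilon$ serves as both a tolerance and a failure probability. Separating these roles in the proof gives an asymptotic version.

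**Proposition 1.** *Fix $\epsilon>0$. Suppose that for each $k$ there is $c_k>d_k$ with $q_k^n(T_{q_k}^{\mathsf c})=O(e^{-nc_k})$. Then $p^n(T_p\cap\bigcap_kT_{q_k})\to1$ as $n\to\infty$.*

The remaining result says that dissimilar models overlap little.

**Theorem 3.** *Let $q_a,q_b$ have entropies $h_a,h_b$ and typical sets $T_a,T_b$, with $D(q_a\Vert q_b)<\infty$. Let $n$ be large for $T_a$ and $R_{q_a,q_b}$. Suppose that $0<r\le1$, that $A:=r(1-\epsilon)e^{-2n\epsilon}-2\epsilon>0$, and that*

$$
D(q_a\Vert q_b)>h_b-h_a+\epsilon+\frac1n\log\frac1A. \tag{5}
$$

*Then $\operatorname{Vol}(T_a\cap T_b)/\operatorname{Vol}(T_a)<r/2$.*

All three results are proved in Section A.1.

Theorem 2 is not vacuous. For any $n$, the first ensemble of Section 3 satisfies (3), (4) and LT's additional assumption once $\epsilon$ is small. Nor can the likelihood-ratio inequality be left out of the meaning of "sufficiently large". The second ensemble meets every other hypothesis, since the right side of (4) exceeds $3.8$ and LT's upper bound on $n$ exceeds $16$, yet its intersection is empty.

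LT print Theorem 3 with $-3\epsilon$ in place of the $+\epsilon$ in (5), and with $r$ in the conclusion. Rearranging the last inequalities of their proof gives $+3\epsilon$, and our statement implies that version. The printed version fails even when the typical sets and the relative entropy typical set have probability one. Take $q_a=q_b$ uniform on $[0,1]$, $r=0.6$, $n\ge100$ and $\epsilon=1/n$. Then $A>0.06>e^{-3}$, so the printed hypothesis holds, but the volume ratio is one.

LT also argue informally that the multi-typical set of a diverse ensemble lies almost entirely inside $T_p$. This is not part of their theorems, and we do not claim it. In the first ensemble of Section 3, the two typical sets overlap in a fraction $2^{-n}$ of their volume, yet only a fraction $10^{-n}$ of that overlap lies in $T_p$.

## 5 Related Work

The closest work is Laine and Tomlin (2020), which contains the only earlier proof of Theorem 2 that we know. It bounds $q_k^n(T_p)$ from below, converts this into a lower bound on $\operatorname{Vol}(T_p\cap T_{q_k})$, divides by an upper bound on $\operatorname{Vol}(T_p)$, and applies a union bound to the ratios. The conversion uses $q_k^n\le e^{-n(d_k-\epsilon)}p^n$ throughout $T_p\cap T_{q_k}$, although this is guaranteed only on $R_{p,q_k}$. We keep their idea of a union bound over the ensemble but take it under $p^n$. This removes both volume estimates, including the step in question.

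Our change of measure is standard. It underlies the proof of Lemma 11.8.1 in Cover and Thomas (2006) and the strong converse bound for binary hypothesis testing (Polyanskiy, Poor and Verdú, 2010; Polyanskiy and Wu, 2016). We prove it where it is used. The simplification comes from applying it directly to the rejection region of each model.

Morningstar et al. (2020, Theorem 3.1) also bound the probability that true data appear atypical under a learned density. Their second-moment bound involves the variance of the log-likelihood and centers the test at $h_p$ rather than $h_{q_k}$, so it concerns a different set under different hypotheses. Choi, Jang and Alemi (2018) used ensembles of densities for anomaly detection before LT.

Caterini and Loaiza-Ganem (2021) study anomaly detection through the split of expected log-likelihood into divergence and entropy, which is the identity behind $\Delta$. Zhang, Goldstein and Ranganath (2021) show that detection guarantees require assumptions on the alternatives, a point related to the weakness of (1).

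## 6 Conclusion

The intersection theorem holds because a batch drawn from the true distribution passes every test with positive probability. Bounding that probability takes one change of measure and a union bound, and the same steps work for arbitrarily large batches at a fixed tolerance. A question left for future work is which checkable conditions on an ensemble force its acceptance region to lie mostly inside the true typical set.

## A Appendix

### A.1 Proof of Theorems

The following observation serves Theorems 1 and 3. Theorem 2 does not use it.

**Lemma 1.** *If $3\epsilon\le\Delta(f,g)<\infty$, then $T_f\cap T_g\subseteq R_{f,g}^{\mathsf c}$.*

*Proof of Lemma 1.* On $T_f\cap T_g$ we have $\frac1n\log\frac{f^n}{g^n}<h_g-h_f+2\epsilon\le D(f\Vert g)-\epsilon$. ∎

***Proof of Theorem 1.*** The bound on $\alpha_n$ restates that $n$ is large for $T_p$.

If $\Delta(\tilde p,p)<3\epsilon$, the right side of (2) exceeds one. Otherwise Lemma 1 gives $T_p\subseteq T_{\tilde p}^{\mathsf c}\cup R_{\tilde p,p}^{\mathsf c}$, so $\tilde p^{\,n}(T_p)<2\epsilon$. This proves (2).

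For (1), the set $\{-\log p\le h_p\}$ has positive probability under $p$, because $h_p$ is the mean of $-\log p$. As $p$ has no atoms, this set contains some $S$ with $0<p(S)<1$. Let $\tilde p$ be $p$ conditioned on $S$. Then $D(p\Vert\tilde p)=\infty\ge d$ and $\Delta(\tilde p,p)\le0$, so the right side of (1) exceeds $1\ge\beta_n$.

If only alternatives of finite divergence are allowed, use $(1-t)\tilde p+tp$ with small $t>0$ instead. It still has $\Delta\le0$, and the divergence from $p$ to it is finite and at least $p(S^{\mathsf c})\log\frac1t+p(S)\log p(S)$. ∎

***Proof of Theorem 2.*** Put $\gamma_k=e^{n(d_k+\epsilon)}$. Rearranging (4) gives

$$
\epsilon\gamma_k<1-2\epsilon-\frac{K-1}{K}e^{4n\epsilon}\le\frac1K-2\epsilon .
$$

On $R_{p,q_k}$ we have $p^n\le\gamma_kq_k^n$. Integrating this over $T_{q_k}^{\mathsf c}\cap R_{p,q_k}$ and using (3),

$$
p^n(T_{q_k}^{\mathsf c})\le p^n(R_{p,q_k}^{\mathsf c})+\gamma_k\,q_k^n(T_{q_k}^{\mathsf c})<\epsilon+\epsilon\gamma_k<\frac1K-\epsilon .
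$$

By the union bound,

$$
p^n\Big(T_p\cap\bigcap_kT_{q_k}\Big)>1-\epsilon-K\Big(\frac1K-\epsilon\Big)=(K-1)\epsilon\ge0 .
$$

A set of positive probability under a density has positive volume. ∎

***Proof of Proposition 1.*** For each $k$, choose $t$ with $d_k<t<c_k$. The same change of measure gives

$$
p^n(T_{q_k}^{\mathsf c})\le p^n\Big(\tfrac1n\log\tfrac{p^n}{q_k^n}>t\Big)+e^{nt}\,q_k^n(T_{q_k}^{\mathsf c}).
$$

The first term tends to zero by the law of large numbers, as does $p^n(T_p^{\mathsf c})$. The second tends to zero because $t<c_k$. A union bound finishes the proof. ∎

***Proof of Theorem 3.*** Since $A<e^{-2n\epsilon}$, condition (5) gives $\Delta(q_a,q_b)>3\epsilon$. By Lemma 1, $q_a^n(T_a\cap T_b)<\epsilon$, while $q_a^n(T_a)>1-\epsilon$. The density $q_a^n$ varies by a factor of at most $e^{2n\epsilon}$ on $T_a$. Therefore

$$
\frac{\operatorname{Vol}(T_a\cap T_b)}{\operatorname{Vol}(T_a)}
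\le e^{2n\epsilon}\,\frac{q_a^n(T_a\cap T_b)}{q_a^n(T_a)}
<\frac{\epsilon\,e^{2n\epsilon}}{1-\epsilon}<\frac r2,
$$

where the last inequality is the assumption $A>0$. ∎
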